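\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Str}{\operatorname{Str}}
\newcommand{\Sdet}{\operatorname{Sdet}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Local loop equations for polynomials in complex Ginibre and i.i.d.\ random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

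\begin{document}
\maketitle

\begin{abstract}
Dartois and Forrester derived loop equations for the resolvents of a product of two independent square complex Ginibre matrices. We treat an arbitrary non-commutative polynomial in independent matrices and their adjoints. The entries are i.i.d., have moments of all orders, and need only match the complex Gaussian to second order. We give a finite formula for every coefficient in the formal large $N$ expansion of the connected resolvents. It shows that they are rational on the curve defined by the matrix Dyson equation. We deduce local loop equations of every degree, to all orders in $N$, at each isolated point where that equation degenerates. At a regular edge they yield the blobbed topological recursion, and the leading singularities are given by the Witten--Kontsevich numbers. For the squared singular values of any word in the matrices (without adjoints, repeated letters allowed) we prove that the soft edge is regular and we locate the possible poles. For Gaussian words we compute the limiting two-point resolvent, which shows that a repeated letter rules out closed equations of the Dartois--Forrester form.
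\end{abstract}

\section{Introduction}

Loop equations are relations between the resolvents of a random matrix. For the Hermitian one-matrix model they are bilinear, and they are solved to all orders in $1/N$ by the topological recursion \cite{EO}. That recursion rests on the local form of the equations near a ramification point of the spectral curve, known as the abstract loop equations \cite{BEO}. Their general solution is the blobbed topological recursion of Borot and Shadrin \cite{BS}, which governs for instance matrix models with multi-trace interactions \cite{BS,BD}.

Dartois and Forrester \cite{DF} brought product ensembles into this picture. Using Schwinger--Dyson identities with second order derivatives, they found closed trilinear loop equations for $S_2=X_1X_1^\dagger X_2^\dagger X_2$, where $X_1,X_2$ are independent complex Ginibre matrices. These equations compute every coefficient $W_{g,n}$ of the connected resolvents. From the first few of them the authors predicted the location of the poles and the existence of a topological recursion.

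Products of independent Gaussian factors are by now well understood. For any number of rectangular complex factors the cumulants are weighted Hurwitz numbers, for which topological recursion was proved in \cite{ACEH,BDKS}. Closed constraints that also cover real factors are given in \cite{CDO}. Recently Dartois and Rahman \cite{DR} obtained loop equations for the Hermitised and antisymmetrised products with one Ginibre factor. These results depend on the entries being Gaussian and on the factors being independent. They apply neither to $S_2$ with non-Gaussian entries, nor to $X^2(X^2)^\dagger$ with $X$ Ginibre.

For a general polynomial the usual tool is linearization \cite{HT}. The limiting resolvent is known to be algebraic \cite{SS}. In the Gaussian case the limiting covariance is computed in \cite{DMB}, and expansions to all orders exist for smooth test functions \cite{Pa}. The limiting singular value distribution was found for powers in \cite{AGT} and for words in \cite{DP}. We have not found in the literature loop equations for the scalar resolvents of a general polynomial, even in the Gaussian case.

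In this paper we establish such equations in local form. Throughout, the $X_\alpha$ are finitely many independent $N\times N$ matrices. The entries of $X_\alpha$ are independent copies of $N^{-1/2}\xi_\alpha$, where
\begin{equation}\label{eq:hyp}
\bE\,\xi_\alpha=\bE\,\xi_\alpha^2=0,\qquad \bE|\xi_\alpha|^2=1,\qquad \bE|\xi_\alpha|^r<\infty\ \text{ for all }r\geq 1 .
\end{equation}
The matrix $S$ is any fixed polynomial in the $X_\alpha$ and $X_\alpha^\dagger$, with $m\times m$ complex matrices as coefficients. It need not be Hermitian. Matrix coefficients allow rectangular factors whose dimensions are multiples of $N$. Writing $\kappa$ for the joint cumulant, the connected resolvents are
\begin{equation}\label{eq:expansion}
W_n(x_1,\dots,x_n)=\kappa\bigl(\Tr(x_1-S)^{-1},\dots,\Tr(x_n-S)^{-1}\bigr)
=\delta_{n,1}N\,y(x_1)+\sum_{k\in\frac12\mathbb Z_{\ge0}}N^{-k}\,W_n^{[k]}(x_1,\dots,x_n).
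\end{equation}
As in \cite{DF}, they are formal series in the $1/x_a$. For Ginibre matrices $y=W_{0,1}$ and $W_{g,n}=W_n^{[2g-2+n]}$. Our results are the following.
\begin{itemize}
\item For every $S$, each $W_n^{[k]}$ is given by a finite formula and is rational on the spectral curve (Theorem \ref{thm:rational}).
\item For every $S$ and every $r\geq1$, a loop equation of degree $r$ holds to all orders at each isolated degenerate solution of the matrix Dyson equation (Theorem \ref{thm:loop}). This is the main result. The point may be singular, and any number of sheets may meet there.
\item At a regular edge, in the sense of Definition \ref{def:regular}, the principal parts obey the topological recursion formula and the leading singularities are universal (Theorem \ref{thm:TR}).
\item If $S=YY^\dagger$, with $Y$ any word in the $X_\alpha$, the soft edge is regular and the possible poles are read off from the repeated subwords of $Y$ (Theorem \ref{thm:words}).
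\end{itemize}
Unlike the equations of \cite{DF}, our loop equations do not determine the resolvents on their own; that task falls to Theorem \ref{thm:rational}. Remark \ref{rem:sharp} shows that closed equations of the form found in \cite{DF} already fail for $X^2(X^2)^\dagger$.

The proof starts from the supersymmetric representation of ratios of characteristic polynomials \cite{Ef,DE}. We evaluate it with Good's inversion formula \cite{Go}, viewed as a Gaussian integral as in \cite{Ab}. The outcome resembles, in several variables, the $x$--$y$ swap formula of \cite{ABDKS}. We borrow from that work the idea that an expression as a sum of derivatives of regular quantities implies loop equations. The final step is analogous to the holomorphy of Saito's higher residue pairing \cite{Sa}.

\paragraph{Organisation of the paper.}
Section \ref{sec:one} shows the mechanism on one Gaussian matrix and is not used later. Section \ref{sec:loop} derives the formula for the resolvents and ends with the general loop equations. Section \ref{sec:geometry} studies the resolvents on the spectral curve, proves the recursion, and works out the case of words.

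\section{One matrix case, Gaussian unitary ensemble}\label{sec:one}

Let $S=(X+X^\dagger)/\sqrt2$ with $X$ Ginibre, so that $x=y+1/y$. The computation of section \ref{sec:ratios} reduces here to
\[
\bE\,\frac{\det(x+\frac u{2N}-S)}{\det(x-\frac u{2N}-S)}
=\Bigl\langle(\Gamma_+/\Gamma_-)^N(1-\Gamma_+\Gamma_-)\Bigr\rangle,\qquad
\Gamma_\pm=\Bigl(x-p\mp\frac{u+v}{2N}\Bigr)^{-1}.
\]
The bracket is the Wick average with $\langle pv\rangle=1$ and $\langle p^2\rangle=\langle v^2\rangle=0$. With $\Gamma=(x-p)^{-1}$, Lagrange inversion gives $\langle v^je^{v\Gamma}f(\Gamma)\rangle=(-\partial_x)^j\bigl(f(y)/(1-y^2)\bigr)$. The average therefore expands as
\[
e^{uy}+\frac1{N^2}\left(\frac{(u-\partial_x)^3}{12}\,y^3e^{uy}-\frac{(u-\partial_x)^2}{4}\,\frac{y^4e^{uy}}{1-y^2}\right)+\cdots .
\]
The coefficient of $uN^{-2}$ is the familiar $W_{1,1}=\frac1{12}\partial_x^2\frac{y^3}{1-y^2}=(x^2-4)^{-5/2}$.

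Under the derivatives, the denominator $1-y^2$ occurs only to the first power. If $f$ is holomorphic at $y=1$, the sum of $f(y)/(1-y^2)$ over the two sheets equals
\[
-\frac1{2\pi i}\oint\frac{f(y)\,\dd y}{y^2(y+1/y-x)},
\]
with a fixed small contour around $y=1$. This is holomorphic at the edge $x=2$, and so are its derivatives. The coefficients of $u$ and $u^2$ in this statement are the linear and the quadratic loop equations. Our task is to show that this structure persists for every polynomial, every law \eqref{eq:hyp} and any number of variables.

\section{Loop equations for a general polynomial}\label{sec:loop}

\subsection{Combinatorics of the moments and existence of the expansion}

The following standard count justifies \eqref{eq:expansion}.

\begin{lemma}\label{lem:count}
The joint cumulant of $n$ traces of monomials in the $X_\alpha,X_\alpha^\dagger$ is a polynomial in $N^{-1/2}$, plus a multiple of $N$ when $n=1$. This multiple is the same as for Ginibre matrices.
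\end{lemma}

\begin{proof}
Expand the traces as sums over closed walks on $\{1,\dots,N\}$ and use the formula for cumulants of products. A non-zero term is indexed by a partition of the steps that connects the $n$ walks. Each block consists of $r\ge2$ occurrences of one matrix entry or its conjugate, and carries a factor $N^{-r/2}$. The $e$ blocks are the edges of a connected multigraph on the $v\leq e+1$ visited indices. Summing over these indices gives $N(N-1)\cdots(N-v+1)$, so the top power of $N$ is $v-\sum r/2$.

This power can be positive only for a tree. A closed walk crosses each edge of a tree an even number of times, so positivity forces every $r$ to be $2$. Then the power is $1$ and only second moments occur. Moreover each block lies in one walk, so $n=1$.
\end{proof}

\subsection{Linearization and equation on $W_{0,1}$}\label{sec:lin}

Let $P_0$ be the constant term of $S$. To each other monomial, of degree $\ell$, attach a directed cycle of length $\ell$, all cycles sharing one base vertex. Each vertex carries a copy of $\bC^m$. Label the edges of a cycle by the successive letters of its monomial, with the coefficient placed on the first edge. The adjacency matrix has the form
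\[
H=\sum_\alpha A_\alpha\otimes X_\alpha+A'_\alpha\otimes X_\alpha^\dagger ,
\]
where $A_\alpha,A'_\alpha$ are $d\times d$ matrices. We write $\tr$ for the trace of $d\times d$ matrices and omit factors $\otimes1_N$. Let $E$ be the projection on the base vertex and let $\Lambda(x)=(x-P_0)\oplus1$, so that $\partial_x\Lambda=E$. A Schur complement gives $\det(\Lambda(x)-H)=\det(x-S)$. Hence
\[
\Tr(x-S)^{-1}=T(\Lambda(x)),\qquad T(\Lambda):=\Tr E(\Lambda-H)^{-1}.
\]

We let $\Lambda$ be a general $d\times d$ matrix and work with formal series in the entries of $C=\Lambda^{-1}$. The derivatives $\partial_\Lambda$ act on such series, and $\partial_x$ denotes the derivative in the direction $E$. By Lemma \ref{lem:count}, the cumulants $W_n=\kappa(T(\Lambda_1),\dots,T(\Lambda_n))$ still expand as in \eqref{eq:expansion}. Summing over non-crossing pairings gives $y=\tr EG$, where $G=C+O(C^3)$ is the formal solution of $G=C+C\eta(G)G$. This is the matrix Dyson equation
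\begin{equation}\label{eq:dyson}
\lambda(G):=G^{-1}+\eta(G)=\Lambda,\qquad \eta(K)=\sum_\alpha A_\alpha KA'_\alpha+A'_\alpha KA_\alpha .
\end{equation}
The map $\eta$ is symmetric for the form $\tr KK'$. Define the symmetric polynomial
\begin{equation}\label{eq:D}
D(G_1,G_2)=\det\bigl(K\mapsto K-G_1\eta(K)G_2\bigr).
\end{equation}
The Jacobian of $\lambda$ at $G$ is $\pm(\det G)^{-2d}D(G,G)$.

Let $\cA_n$ be the ring of polynomials in the entries of $G_1,\dots,G_n$ and in the $1/D(G_a,G_b)$ with $a\le b$. Let $\cA'_n$ be the subring in which only $a<b$ is allowed. Substituting the formal solutions $G_a=G(C_a)$ embeds $\cA_n$ in the series in the $C_a$. The derivative $\dot G$ of $G$ in a direction $V$ satisfies $\dot G-G\eta(\dot G)G=-GVG$, so $\cA_n$ is stable under the $\partial_{\Lambda_a}$. Near any invertible $G$ with $D(G,G)\ne0$, these derivations are the ordinary derivatives along the local inverse of $\lambda$.

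\medskip\noindent{\bf The spectral curve.}
We check that one may substitute $C=C(x)=\Lambda(x)^{-1}$. Every cycle passes through the base vertex, where $C(x)=O(1/x)$. So each power of $1/x$ in $T$ receives finitely many contributions. For the same reason, after conjugation by a constant diagonal matrix, all the $C(x)A_\alpha$ and $C(x)A'_\alpha$ are as small as we please for large $x$. The series $G$ then converges uniformly, to the unique solution with $G\Lambda(x)$ close to $1$, and $D(G_1,G_2)$ is close to $1$. This remains true with $sC(x)$, $|s|\le2$, in place of $C(x)$. Thus the series of any element of $\cA_n$, summed by total degree, converges to its value for large $x_a$.

We call this solution the physical branch. It lies in the algebraic set
\[
\cZ=\{(x,G):\ (\Lambda(x)-\eta(G))\,G=1\}.
\]
For points $z_a=(x_a,G_a)$ of $\cZ$ we write $y_a=\tr EG_a$ and $D(z_a,z_b)=D(G_a,G_b)$. A point $z$ is \emph{degenerate} if $D(z,z)=0$. Near any other point, $\cZ$ is a smooth curve with coordinate $x$. The \emph{spectral curve} $\cC$ is the irreducible component of $\cZ$ containing the physical branch.

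\subsection{Ratios of characteristic polynomials}\label{sec:ratios}

Set
\[
R(\Lambda,u)=\frac{\det(\Lambda+\frac{u}{2N}E-H)}{\det(\Lambda-\frac{u}{2N}E-H)}=1+\frac uN\,T(\Lambda)+O(u^2).
\]

\begin{proposition}\label{prop:key}
There are $h_{k,\beta}\in\cA'_n[u_1,\dots,u_n]$, finitely many of them non-zero for each $k$, such that
\begin{equation}\label{eq:key}
\kappa\bigl(R(\Lambda_1,u_1),\dots,R(\Lambda_n,u_n)\bigr)
=\sum_{k\in\frac12\mathbb Z_{\ge0}}N^{-k}\sum_\beta\partial_\Lambda^\beta\left(h_{k,\beta}\prod_{a=1}^n\frac{e^{u_ay_a}}{D(G_a,G_a)}\right).
\end{equation}
Here $\beta$ is a multi-index for the entries of $\Lambda_1,\dots,\Lambda_n$.
\end{proposition}

\begin{proof}
A product of expressions of this form in disjoint sets of variables is again of this form. By the moment-cumulant relation it is therefore enough to treat $Z=\bE\prod_aR(\Lambda_a,u_a)$.

All the Gaussian averages below are defined by Wick's rule, so their covariances may be complex or degenerate. They act on series in the $C_a$ coefficient by coefficient. Each coefficient is a polynomial in the integration variables and in $N^{\pm1/2}$, which justifies the rearrangements. We use two standard identities for commuting and anticommuting variables \cite{Ef}.
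\begin{itemize}
\item[(G1)] For standard Gaussian supervectors $\Phi,\bar\Phi$ and an even supermatrix $K$, one has $\langle e^{\bar\Phi K\Phi}\rangle=\Sdet(1-K)^{-1}$.
\item[(G2)] The Gaussian weight of covariance $\Sigma$, multiplied by $e^{\frac12(\Psi,L\Psi)}$, equals $\Sdet(1-\Sigma L)^{-1/2}$ times the Gaussian weight of covariance $(1-\Sigma L)^{-1}\Sigma$.
\end{itemize}
We consider supermatrices on $\bC^d\otimes\bC^{n|n}$, that is, $2n\times2n$ arrays of $d\times d$ blocks. The matrices $A_\alpha,A'_\alpha$ and the map $\eta$ act block by block. With $\mathbf C=\bigoplus_a\diag(C_a|C_a)$ and $\mathbf U=\frac1{2N}\bigoplus_a\diag(u_aE|-u_aE)$ we have
\[
Z=\bE\,\Sdet\bigl(1-\mathbf C(\mathbf U+H)\bigr)^{-1}.
\]

\medskip\noindent{\bf Step 1: the higher cumulants.}
By \eqref{eq:hyp}, the formal series $\chi_\alpha(s,s')=\log\bE e^{s\xi_\alpha+s'\bar\xi_\alpha}-ss'$ has only terms of degree at least $3$. Let $\bE'$ be the linear functional on polynomials for which the entries are independent and $\xi_\alpha$ has cumulant series $\chi_\alpha$. Since cumulants add, $\bE F(H)=\bE'\bE_0F(H_0+H)$, where $H_0$ is built from Ginibre matrices and $\bE_0$ averages over them. For an even supermatrix $\mathbf G$ put
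\[
\Theta(\mathbf G)=\bE'\Sdet(1-\mathbf GH)^{-1}
=\Bigl\langle\exp\sum_{\alpha}\sum_{i,j=1}^N\chi_\alpha\Bigl(\frac{\bar\Phi_i\mathbf GA_\alpha\Phi_j}{\sqrt N},\frac{\bar\Phi_j\mathbf GA'_\alpha\Phi_i}{\sqrt N}\Bigr)\Bigr\rangle ,
\]
where we used (G1). We claim that
\begin{equation}\label{eq:theta}
\log\Theta(\mathbf G)=\sum_{j\ge0}N^{-j/2}\theta_j(\mathbf G)\qquad\text{with polynomials }\theta_j .
\end{equation}

Indeed, $\log\Theta$ is a sum of joint cumulants of $e\geq1$ monomials of the $\chi_\alpha$, of degrees $r_1,\dots,r_e\ge3$, each attached to a pair $(i,j)$. The supervectors with different indices are independent, so the pairs must form a connected multigraph, on $v\le e+1$ vertices. The top power of $N$ in its contribution is
\[
v-\sum_l r_l/2\le1-\sum_l(r_l/2-1).
\]
Hence finitely many graphs contribute at each order. The power is positive only if $e=1$, $r_1=3$ and $v=2$. In that case the monomial has odd degree in $(\Phi_i,\bar\Phi_i)$ and its average vanishes. This proves \eqref{eq:theta}.

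If $\mathbf\Gamma=\bigoplus_a\diag(\Gamma_a|\Gamma_a)$, then $\Sdet(1-\mathbf\Gamma H)=1$ for every $N$. Therefore
\begin{equation}\label{eq:theta0}
\theta_0(\mathbf\Gamma)=0 .
\end{equation}

\medskip\noindent{\bf Step 2: the Gaussian part.}
Let $Q$ be the Gaussian supermatrix with $\langle e^{\Str Q\mathbf M}\rangle=e^{\frac1{2N}\Str\mathbf M\eta(\mathbf M)}$ for all even $\mathbf M$. Taking $\mathbf M=\sum_i\Phi_i\bar\Phi_i\mathbf C$ and using the cyclicity of the supertrace, we get
\[
\bE_0\,e^{\bar\Phi\mathbf CH_0\Phi}
=\exp\Bigl(\frac1N\sum_{\alpha,i,j}(\bar\Phi_i\mathbf CA_\alpha\Phi_j)(\bar\Phi_j\mathbf CA'_\alpha\Phi_i)\Bigr)
=e^{\frac1{2N}\Str\mathbf M\eta(\mathbf M)}
=\bigl\langle e^{\sum_i\bar\Phi_i\mathbf CQ\Phi_i}\bigr\rangle_Q .
\]
By (G1) we may thus replace $H_0$ by $Q\otimes1_N$. This gives
\begin{equation}\label{eq:dual}
Z=\Bigl\langle\Sdet\bigl(1-\mathbf C(\mathbf U+Q)\bigr)^{-N}\,
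\Theta\bigl((1-\mathbf C(\mathbf U+Q))^{-1}\mathbf C\bigr)\Bigr\rangle_Q .
\end{equation}

\medskip\noindent{\bf Step 3: rescaling.}
The covariance of $Q$ couples a block only to the block in the transposed position. The bosonic and fermionic diagonal blocks $q_a^+$ and $q_a^-$ have covariances $\eta/N$ and $-\eta/N$. Write $q_a^\pm=p_a\pm\frac1{2N}v_a$, and write the off-diagonal part of $Q$ as $N^{-1/2}\Psi$. Then $\Psi$ has covariance $\eta$, the pairs $(p_a,v_a)$ are independent of $\Psi$ and of each other, and
\begin{equation}\label{eq:pv}
\bigl\langle e^{\tr(p_aK+v_aK')}\bigr\rangle=e^{\tr K\eta(K')}.
\end{equation}
No covariance depends on $N$ any more. Put
\[
\Gamma_a=(\Lambda_a-p_a)^{-1},\qquad \mathbf\Gamma=\bigoplus_a\diag(\Gamma_a|\Gamma_a),\qquad
\mathbf K=\frac{\Psi}{\sqrt N}+\frac1{2N}\bigoplus_a\diag(u_aE+v_a|-u_aE-v_a).
\]
The integrand of \eqref{eq:dual} equals $\Sdet(1-\mathbf{\Gamma K})^{-N}\Theta\bigl((1-\mathbf{\Gamma K})^{-1}\mathbf\Gamma\bigr)$. Expand its logarithm, using $\Str\mathbf\Gamma\Psi=0$, \eqref{eq:theta} and \eqref{eq:theta0}. The integrand becomes
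\begin{equation}\label{eq:integrand}
\exp\Bigl(\sum_a\tr\Gamma_a(u_aE+v_a)+\tfrac12\Str(\mathbf\Gamma\Psi\mathbf\Gamma\Psi)\Bigr)\sum_{k\in\frac12\mathbb Z_{\ge0}}N^{-k}\pi_k(\Gamma,u,v,\Psi),
\end{equation}
where the $\pi_k$ are polynomials and $\pi_0=1$.

\medskip\noindent{\bf Step 4: the average over $\Psi$.}
Consider first the blocks joining two different indices $a<b$. In each direction there are two commuting and two anticommuting blocks, and the operator $1-\Sigma L$ of (G2) acts in the same way on all four. Its superdeterminant is therefore $1$. The new covariance is a polynomial divided by $D(\Gamma_a,\Gamma_b)$.

The remaining blocks of $\Psi$ join the bosonic and the fermionic copy of one index $a$. All their entries anticommute. The exponential is a polynomial in them, and their average creates no denominator. The average of \eqref{eq:integrand} over $\Psi$ is therefore
\[
\exp\Bigl(\sum_a\tr\Gamma_a(u_aE+v_a)\Bigr)\sum_kN^{-k}h_k(\Gamma,u,v),\qquad h_k\in\cA'_n[u,v].
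\]

\medskip\noindent{\bf Step 5: the average over $p$ and $v$.}
By \eqref{eq:pv}, a factor $\tr v_aK$ acts inside the average as the derivative in $p_a$ in the direction $\eta(K)$. The integrand depends on $p_a$ and $\Lambda_a$ only through $\Lambda_a-p_a$. Each monomial in $v$ occurring in $h_k$ can thus be pulled out as a differential operator in $\Lambda$ with constant coefficients.

It remains to average $e^{\sum_a\tr v_a\Gamma_a}f$, where $f$ is a function of the $\Gamma_a$. Put $\phi(p)=(\eta(\Gamma_a))_{a}$, a series without constant term in the $C_a$. The same rule gives the first equality in
\[
\bigl\langle e^{\sum_a\tr v_a\Gamma_a}f\bigr\rangle
=\sum_\beta\frac1{\beta!}\,\partial_p^\beta\bigl(\phi^\beta f\bigr)\Big|_{p=0}
=\frac{f}{\det(1-\phi')}\bigg|_{p=\phi(p)} .
\]
The second equality is Good's formula \cite{Go,Ab}. By \eqref{eq:dyson} the fixed point is $p_a=\eta(G_a)$. There $\Gamma_a=G_a$, and the determinant is $\prod_aD(G_a,G_a)$. This proves \eqref{eq:key}.
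\end{proof}

Each $h_{k,\beta}$ is produced by finitely many Wick contractions. Taking the coefficient of $u_1\cdots u_n$ we obtain the resolvents.

\begin{theorem}\label{thm:rational}
Assume \eqref{eq:hyp}. For every polynomial $S$, every $n\ge1$ and every $k\in\frac12\mathbb Z_{\geq0}$,
\begin{equation}\label{eq:W}
W_n^{[k]}=[u_1\cdots u_n]\sum_\beta\partial_\Lambda^\beta\left(h_{k+n,\beta}\prod_{a=1}^n\frac{e^{u_ay_a}}{D(G_a,G_a)}\right)\in\cA_n .
\end{equation}
In particular $W_n^{[k]}(x_1,\dots,x_n)$ is algebraic. It continues to a rational function on $\cC^n$, which is regular wherever all the $D(z_a,z_b)$, $a\le b$, are non-zero.
\end{theorem}

Formula \eqref{eq:W} also defines $W_n^{[k]}$ at every point of $\cZ^n$ where these determinants do not vanish.

\subsection{General loop equations}

Define differential polynomials $\mathcal P_r$ in $T$ by
\[
\sum_{r\ge0}\mathcal P_r\,\frac{s^r}{r!}=R(\Lambda,Ns)=\exp\int_{-s/2}^{s/2}T(\Lambda+s'E)\,\dd s' .
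\]
Thus $\mathcal P_1=T$, $\mathcal P_2=T^2$ and $\mathcal P_3=T^3+\frac14\partial_x^2T$. Let
\[
\cE_{r,n}=\kappa\bigl(\mathcal P_r(\Lambda_1),T(\Lambda_2),\dots,T(\Lambda_n)\bigr).
\]
By the formula for cumulants of products, $\cE_{r,n}$ is a universal polynomial of degree $r$ in the connected resolvents and their derivatives. With $J=\{z_2,\dots,z_n\}$, and omitting the number of arguments of $W$, the first cases are
\begin{align*}
\cE_{1,n}(z;J)&=W(z,J),\\
\cE_{2,n}(z;J)&=W(z,z,J)+\sum_{J_1\sqcup J_2=J}W(z,J_1)W(z,J_2),\\
\cE_{3,n}(z;J)&=W(z,z,z,J)+3\sum_{J_1\sqcup J_2=J}W(z,z,J_1)W(z,J_2)+\sum_{J_1\sqcup J_2\sqcup J_3=J}\ \prod_{i=1}^3W(z,J_i)+\tfrac14\partial_x^2W(z,J).
\end{align*}
The first three terms of $\cE_{3,n}$ form the trilinear combination $\tilde{\mathcal W}_{n+2}$ of \cite{DF}. We write $\cE^{[k]}_{r,n}\in\cA_n$ for the coefficient of $N^{-k}$, $k\in\frac12\mathbb Z$.

\begin{theorem}\label{thm:loop}
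Assume \eqref{eq:hyp} and let $S$ be any polynomial. Let $z_*=(x_*,G_*)$ be isolated among the degenerate points of $\cZ$. Then for $x\ne x_*$ close to $x_*$, the number $\mu$ of points $z^1(x),\dots,z^\mu(x)$ of $\cZ$ above $x$ and close to $z_*$ is finite and constant.

Let $J=\{z_2,\dots,z_n\}\subset\cZ$ satisfy $D(z_*,z_a)\neq0$ and $D(z_a,z_b)\ne0$ for $2\le a\le b\le n$. Then for all $r\ge1$ and all $k$,
\begin{equation}\label{eq:loop}
\sum_{i=1}^\mu\cE^{[k]}_{r,n}\bigl(z^i(x);J\bigr)\quad\text{extends holomorphically to }x=x_* .
\end{equation}
\end{theorem}

\begin{proof}
The fibre $\lambda^{-1}(\Lambda(x_*))$ is an algebraic set. Its points near $G_*$, other than $G_*$, are non-degenerate and hence isolated in it. An algebraic set has finitely many isolated points, so $G_*$ is isolated too. Consequently $\lambda$ restricts to a finite branched covering $\mathcal U\to\mathcal V$, of some degree $\mu$, between small neighbourhoods of $G_*$ and $\Lambda(x_*)$. By hypothesis $\Lambda(x)$ is a regular value for $x\ne x_*$ near $x_*$. This proves the first assertion.

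The trace of a holomorphic form of top degree under a finite branched covering is holomorphic \cite[Chapter 5]{GH}. In other words, if $f$ is holomorphic on $\mathcal U$, the sum of $f/\mathrm{Jac}\,\lambda$ over the fibre above a regular value extends holomorphically to $\mathcal V$. Since $\det G_*\ne0$, the same holds for
\begin{equation}\label{eq:trace}
\Lambda\longmapsto\sum_{G\in\mathcal U,\ \lambda(G)=\Lambda}\frac{f(G)}{D(G,G)} .
\end{equation}

Now $\cE_{r,n}$ is $r!\,N^{r+n-1}$ times the coefficient of $u_1^ru_2\cdots u_n$ in \eqref{eq:key}. Carrying out the derivatives in $\Lambda_2,\dots,\Lambda_n$, we get a finite sum
\begin{equation}\label{eq:Eform}
\cE^{[k]}_{r,n}=\sum_\beta\partial_{\Lambda_1}^\beta\,\frac{f_\beta}{D(G_1,G_1)} ,
\end{equation}
where the $f_\beta\in\cA_n$ do not involve $1/D(G_1,G_1)$. This is an identity of series between elements of $\cA_n$. It is hence an identity of rational functions, valid on every branch of $\lambda^{-1}$.

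By the assumption on $J$, the $f_\beta$ are holomorphic in $G_1\in\mathcal U$ once $\mathcal U$ is small enough. Over regular values, $\partial_{\Lambda_1}$ commutes with the sum over the $\mu$ branches. So the sum of \eqref{eq:Eform} over these branches is a sum of derivatives of functions \eqref{eq:trace}, and extends holomorphically to $\mathcal V$. Restricting to $\Lambda_1=\Lambda(x)$ gives \eqref{eq:loop}.
\end{proof}

\section{Spectral curve geometry}\label{sec:geometry}

We now work on $\cC$. With the customary shift of the two-point function, set
\[
\widehat W_n=W_n+\frac{\delta_{n,2}}{(x_1-x_2)^2},\qquad
\omega_n^{[k]}=\widehat W_n^{[k]}\,\dd x_1\cdots\dd x_n\quad(k\geq0),\qquad B=\omega_2^{[0]} .
\]
Theorem \ref{thm:rational} allows poles when two points on different sheets have the same value of $x$. To reach the topological recursion we must show that these poles cancel.

\subsection{Basic properties of the curve}

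Let $\eta_t(K)=\eta(K)+t\,\tr(EK)E$. This is a perturbation of rank one, so the corresponding determinant \eqref{eq:D} has the form
\[
D_t=D+tD^\vee ,
\]
which defines the polynomial $D^\vee$. Explicitly, $D^\vee=-\tr\bigl(E\,\mathcal B(G_1EG_2)\bigr)$, where $\mathcal B$ is the adjugate of the map in \eqref{eq:D}. For two points of $\cZ$, equation \eqref{eq:dyson} gives
\[
(G_1-G_2)-G_1\eta(G_1-G_2)G_2=-(x_1-x_2)G_1EG_2 .
\]
Applying $\mathcal B$ and taking the trace against $E$, we obtain
\begin{equation}\label{eq:DDv}
(y_1-y_2)\,D(z_1,z_2)=(x_1-x_2)\,D^\vee(z_1,z_2).
\end{equation}

The map $(x,G)\mapsto(x+ty,G)$ identifies $\cZ$ with the analogous set for $\eta_t$. Suppose that $D^\vee(z,z)\ne0$ and choose $t$ with $D_t(z,z)\ne0$. Then $\cZ$ is a smooth curve near $z$, with coordinate $x+ty$. By \eqref{eq:DDv} we have $D\,\dd y=D^\vee\dd x$ on the diagonal, so $y$ is a local coordinate at $z$ as well.

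\begin{definition}\label{def:regular}
A point $z_*\in\cC$ is a regular edge if $D^\vee(z_*,z_*)\ne0$ and $\dd x$ has a simple zero at $z_*$.
\end{definition}

\subsection{Poles of the $\omega_n^{[k]}$}

Let $\Omega_n\subset\cC^n$ be the set where $D^\vee(z_a,z_b)\neq0$ for all $a\le b$. It is smooth and irreducible. It is not empty, by \eqref{eq:DDv} and because $y\sim m/x$ on the physical branch.

\begin{proposition}\label{prop:poles}
On $\Omega_n$, the form
\[
\omega_n^{[k]}-\delta_{n,2}\,\delta_{k,0}\,\frac{\dd y_1\dd y_2}{(y_1-y_2)^2}
\]
can have poles only where $\dd x(z_a)=0$ for some $a$. For $k<1$ it is holomorphic on $\Omega_n$.
\end{proposition}

\begin{proof}
We run Dyson's Brownian motion \cite{Dy}. The unwanted poles move with time, while the evolution equation has no source for them.

\medskip\noindent{\bf The deformation.}
Let $S_t=S+\sqrt t\,\mathsf H$, where $\mathsf H$ is an independent GUE matrix of size $mN$ with entries of variance $1/N$. This is again a polynomial of our type, with $m^2$ more Ginibre matrices. Its data are $\eta_t$ and the same function $\Theta$. We identify its spectral curve with $\cC$ as above. The identification respects the physical branches, by their characterization in section \ref{sec:lin}. In this proof all resolvents refer to $S_t$.

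Let $\cO$ be the ring of regular functions on $\Omega_n$, and let $\tau_{ab}=(D/D^\vee)(z_a,z_b)\in\cO$. By \eqref{eq:DDv},
\[
\tau_{ab}=\frac{x(z_a)-x(z_b)}{y_a-y_b}\quad(a\ne b),\qquad \tau_{aa}=\frac{\dd x}{\dd y}(z_a).
\]
On the physical branch $\tau_{ab}\sim-m/(y_ay_b)$, so the $\tau_{ab}$ with $a\le b$ are distinct elements of $\cO$. Write $\omega_n^{[k]}=f_n^{[k]}\dd y_1\cdots\dd y_n$. Apart from the denominators $D_t$, the construction of \eqref{eq:W} is polynomial in $\eta_t$. The shift in $B$ contributes $(y_1-y_2)^{-2}+\partial_{y_1}\partial_{y_2}\log(t+\tau_{12})$. Therefore
\begin{equation}\label{eq:ring}
\tilde f_n^{[k]}:=f_n^{[k]}-\frac{\delta_{n,2}\delta_{k,0}}{(y_1-y_2)^2}\in\cO\bigl[t,\ (t+\tau_{ab})^{-1}:a\le b\bigr].
\end{equation}

\medskip\noindent{\bf The evolution equation.}
The generator of $S_t$ is $\frac1{2N}\sum_{i,j}\partial_{ij}\partial_{ji}$. For $T(x)=\Tr(x-S)^{-1}$ one computes
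\[
\sum_{i,j}\partial_{ij}\partial_{ji}T(x)=-\partial_x\bigl(T(x)^2\bigr),\qquad
\sum_{i,j}\partial_{ij}T(x_1)\,\partial_{ji}T(x_2)=-\partial_{x_1}\partial_{x_2}\frac{T(x_1)-T(x_2)}{x_1-x_2}.
\]
Take the coefficient of $s_1\cdots s_n$ in $\partial_t\log\bE\exp\sum_as_aT(x_a)$. With $I_a$ the set of all arguments but the $a$-th, this gives
\begin{equation}\label{eq:burgers}
N\partial_tW_n=-\frac12\sum_a\partial_{x_a}\cE_{2,n}(x_a;I_a)-\sum_{a\ne b}\partial_{x_a}\frac{W_{n-1}(I_b)}{(x_a-x_b)^2}.
\end{equation}
The last sum is absorbed by replacing $W$ with $\widehat W$ in the products in $\cE_{2,n}$. For $n=3$ this replacement creates one more term, a multiple of $\partial_{x_1}\partial_{x_2}\partial_{x_3}\sum_a\prod_{b\ne a}(x_a-x_b)^{-1}$, which is zero.

Move the terms containing the leading part $Ny$ of $W_1$ to the left. There they form $N\bigl(\partial_tF+\sum_a\partial_{x_a}(y_aF)\bigr)$ with $F=\widehat W_n-\delta_{n,1}Ny$. (For $n=1$ the terms of order $N^2$ cancel, since $\partial_ty+y\partial_xy=0$.) The bracket is the $t$-derivative of the form $F\prod_a\dd x_a$ at fixed $y_a$. Since $\dd(x+ty)=(t+\tau_{aa})\dd y$ at $z_a$, we arrive at
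\begin{equation}\label{eq:flow}
\partial_tf_n^{[k]}=-\frac12\sum_a\partial_{y_a}\Biggl[\frac1{(t+\tau_{aa})^2}\Biggl(f^{[k-1]}(z_a,z_a,I_a)+\sum_{\substack{J_1\sqcup J_2=I_a\\k_1+k_2=k-1}}f^{[k_1]}(z_a,J_1)f^{[k_2]}(z_a,J_2)\Biggr)\Biggr].
\end{equation}
Terms with a negative upper index are zero, and $f^{[0]}(z_a,z_a)$ stands for $W_2^{[0]}(z_a,z_a)(t+\tau_{aa})^2$. We derived \eqref{eq:flow} on the physical branch for $t\geq0$. By irreducibility it is an identity of rational functions.

\medskip\noindent{\bf Induction on $k$.}
We claim that only the denominators $t+\tau_{aa}$ are needed in \eqref{eq:ring}. View both sides of \eqref{eq:flow} as rational functions of $t$ over the fraction field of $\cO$. By the induction hypothesis the right side has no pole at $t=-\tau_{ab}$ for $a\ne b$. A pole of a rational function is a pole of its derivative, so $\tilde f_n^{[k]}$ has no pole there either. Since $t+\tau_{ab}$ is monic, it can be cancelled within $\cO[t]$. This proves the claim.

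For $k<1$ the right side of \eqref{eq:flow} vanishes, and the same argument removes all denominators. Setting $t=0$ finishes the proof.
\end{proof}

\subsection{Recursion at a regular edge}

Let $z_*$ be a regular edge. On a small disc $\mathbb D$ around it, choose a coordinate $\zeta$ with
\[
x=x_*+\zeta^2,\qquad y=y_*+\gamma\zeta+O(\zeta^2),\quad\gamma\neq0 ,
\]
and let $\sigma$ be the involution $\zeta\mapsto-\zeta$. For $k\ge1$ put
\[
\mathcal R^{[k]}(z;J)=\omega^{[k-1]}(z,\sigma z,J)+\sum_{\substack{J_1\sqcup J_2=J\\k_1+k_2=k-1,\ k_i\geq0}}\omega^{[k_1]}(z,J_1)\,\omega^{[k_2]}(\sigma z,J_2).
\]

\begin{theorem}\label{thm:TR}
Assume \eqref{eq:hyp}, let $S$ be any polynomial, and let $z_*$ be a regular edge.
\begin{enumerate}
\item[(i)] The form $B-\dd\zeta_1\dd\zeta_2/(\zeta_1-\zeta_2)^2$ and the other $\omega_n^{[k]}$ with $k<1$ are holomorphic on $\mathbb D^n$. For $k\geq1$, the form $\omega_n^{[k]}$ has poles in $\mathbb D^n$ only at $z_a=z_*$.
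\item[(ii)] For $k\ge1$ and $J\subset\mathbb D\setminus\{z_*\}$,
\begin{equation}\label{eq:TR}
\omega_n^{[k]}(z_1,J)=\operatorname*{Res}_{z\to z_*}\frac{\frac12\int_{\sigma z}^zB(z_1,\cdot)}{(y(z)-y(\sigma z))\,\dd x(z)}\,\mathcal R^{[k]}(z;J)+\bigl(\text{holomorphic in }z_1\in\mathbb D\bigr).
\end{equation}
\item[(iii)] If $k=2g-2+n>0$ for an integer $g\ge0$, then
\begin{equation}\label{eq:airy}
\lim_{\epsilon\to0}\epsilon^{3k}\omega_n^{[k]}(\epsilon\zeta_1,\dots,\epsilon\zeta_n)
=(-2\gamma)^{-k}\sum_{d_1,\dots,d_n\geq0}\ \int_{\overline{\mathcal M}_{g,n}}\psi_1^{d_1}\cdots\psi_n^{d_n}\ \prod_{a=1}^n\frac{(2d_a+1)!!\,\dd\zeta_a}{\zeta_a^{2d_a+2}} .
\end{equation}
For all other $k>0$ the limit is zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition \ref{prop:poles}, since $\mathbb D^n\subset\Omega_n$.

(ii) By \eqref{eq:DDv}, $D(z_1,z_2)$ is $\zeta_1+\zeta_2$ times a non-vanishing function on $\mathbb D^2$. So Theorem \ref{thm:loop} applies for generic $J\subset\mathbb D$, with the two sheets $z$ and $\sigma z$. By continuity it suffices to treat such $J$. All statements below are meant order by order in $N$. The case $r=1$ says that
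\begin{equation}\label{eq:linear}
\widehat W(z,J)+\widehat W(\sigma z,J)\quad\text{is holomorphic in $x$ at }x_* .
\end{equation}
Summing over the two points $z$ above $x$ and the two points $z'$ above $x'$, put
\[
F(x,x')=\sum_{z,z'}\Bigl(\widehat W(z,z',J)+\sum_{J_1\sqcup J_2=J}\widehat W(z,J_1)\widehat W(z',J_2)\Bigr)-\frac{2\delta_{n,1}}{(x-x')^2}.
\]
The last term cancels the contribution of $\dd\zeta\,\dd\zeta'/(\zeta-\zeta')^2$. By (i), the only possible poles of $F$ near $(x_*,x_*)$ are then on $x=x_*$ and on $x'=x_*$. They are excluded by \eqref{eq:linear}, so $F$ is holomorphic there.

Now set $x'=x$. The terms with $z'=z$ give $\sum_z\cE_{2,n}(z;J)$, plus terms coming from the shifts $(x-x_b)^{-2}$. The former sum is holomorphic by the case $r=2$ of Theorem \ref{thm:loop}, and the latter terms by \eqref{eq:linear}. The two terms with $z'=\sigma z$ are equal. Hence
\begin{equation}\label{eq:quadratic}
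\widehat W(z,\sigma z,J)+\sum_{J_1\sqcup J_2=J}\widehat W(z,J_1)\widehat W(\sigma z,J_2)\quad\text{is holomorphic in $x$ at }x_* .
\end{equation}

We conclude as in \cite[Section 2.4]{BS}. Take the coefficient of $N^{1-k}$ in \eqref{eq:quadratic} and eliminate $W_n^{[k]}(\sigma z,J)$ with \eqref{eq:linear}. Since $\dd x/(y(z)-y(\sigma z))$ is holomorphic, we find that
\begin{equation}\label{eq:principal}
\omega_n^{[k]}(z,J)-\frac{\mathcal R^{[k]}(z;J)}{(y(z)-y(\sigma z))\,\dd x(z)}\quad\text{is holomorphic at }z=z_* .
\end{equation}
The principal part of a form $\varpi$ at $z_*$ is that of $\operatorname{Res}_{z\to z_*}\varpi(z)\int_{z_*}^zB(z_1,\cdot)$. The fraction in \eqref{eq:principal} is odd under $\sigma$, so $\int_{z_*}^z$ may be replaced by $\frac12\int_{\sigma z}^z$. This gives \eqref{eq:TR}.

(iii) Give degree $1$ to each $\zeta_a$ and each $\dd\zeta_a$. We show by induction that $\omega_n^{[k]}$ has no term of degree below $-3k$. We also show that its part of degree $-3k$ is the correlator $\omega_{g,n}$ of the topological recursion on the Airy curve $x=\zeta^2$, $y=\gamma\zeta$ if $k=2g-2+n$, and is zero otherwise. For $k<1$ this follows from (i).

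For $k\ge1$, expand $\omega_n^{[k]}$ in a Laurent series. Monomials without negative exponents have positive degree. Those with a negative exponent of $\zeta_1$ are determined by \eqref{eq:principal}, whose denominator is $4\gamma\zeta^2\dd\zeta\,(1+O(\zeta^2))$. By induction they have degree at least $-3k$, and their part of degree $-3k$ is given by the Airy recursion. In an Airy correlator all exponents are negative. By the symmetry of $\omega_n^{[k]}$, there are therefore no other monomials of degree at most $-3k$. Finally, the Airy correlators equal the right side of \eqref{eq:airy}. This is the Witten--Kontsevich theorem \cite{Ko}, in the form given in \cite[Chapter 6]{Ey}.
\end{proof}

For Ginibre matrices, \eqref{eq:linear} and \eqref{eq:quadratic} are the abstract loop equations of \cite{BEO,BS} on $\mathbb D$, and (i) supplies the required pole structure. So the $\omega_{g,n}$ satisfy the blobbed topological recursion there. For other laws the same equations hold with the grading by $k$.

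\subsection{Computation for words}

Let $Y=X_{w_1}\cdots X_{w_M}$ with $M\geq1$ and arbitrary indices $w_i$, and let $S=YY^\dagger$. The matrix $S_2$ of \cite{DF} has the same spectrum as the case $Y=X_2X_1$.

Call $(i,j)$ a \emph{match} if $w_i=w_j$. The matches split into maximal runs $(i,j),(i+1,j+1),\dots,(i+\ell-1,j+\ell-1)$. Let $\nu_\ell$ be the number of runs of length $\ell$. The diagonal gives $\nu_M=1$, and there is no other run exactly when the letters are distinct. For $Y=X^M$ one has $\nu_\ell=2$ for $1\leq\ell<M$. Put
\[
\Delta_\ell(z,z')=\frac{z^{\ell+1}(1-z')-z'^{\,\ell+1}(1-z)}{z-z'},\qquad\text{so that}\qquad\Delta_\ell(z,z)=z^\ell(\ell+1-\ell z).
\]

\begin{theorem}\label{thm:words}
Assume \eqref{eq:hyp} and let $S=YY^\dagger$ as above. The curve $\cC$ is parametrized by $z\in\bC\setminus\{0,1\}$, with
\begin{equation}\label{eq:wordD}
x=\frac{z^{M+1}}{z-1},\qquad y=\frac{z-1}{z^M},\qquad D(z,z')=\prod_{\ell=1}^M\Delta_\ell(z,z')^{\nu_\ell}.
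\end{equation}
\begin{enumerate}
\item[(i)] The soft edge $z_*=1+1/M$, where $x_*=(M+1)^{M+1}/M^M$, is regular. Theorems \ref{thm:loop} and \ref{thm:TR} thus hold there.
\item[(ii)] The $\omega_n^{[k]}$ are rational in the $z_a$. Apart from the diagonal pole of $B$, their poles in $\bC^n$ lie on $z_a=0$, on $z_a=1+1/\ell$ with $\nu_\ell>0$, and on $\Delta_\ell(z_a,z_b)=0$ with $\ell<M$ and $\nu_\ell>0$.
\item[(iii)] For Ginibre matrices,
\begin{equation}\label{eq:wordB}
B=\frac{\dd z_1\dd z_2}{(z_1-z_2)^2}-\sum_{\ell<M}\nu_\ell\,\dd_1\dd_2\log\Delta_\ell(z_1,z_2).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf The curve.}
The linearization is one cycle, with vertex set $\mathbb Z/2M$. Permuting its columns by $s\mapsto-s$ changes neither $y$ nor $D$. Name the vertices $l_i=i-1$ and $r_i=-i$ for $1\le i\le M$. After the permutation the non-zero entries are
\[
H_{l_ir_i}=X_{w_i},\quad H_{r_il_i}=X_{w_i}^\dagger,\qquad
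\Lambda_{l_1l_1}=x,\quad\Lambda_{r_il_{i+1}}=\Lambda_{l_{i+1}r_i}=1\ \ (i<M),\quad\Lambda_{r_Mr_M}=1 .
\]
For a match $(i,j)$ we have $\eta(K)_{l_il_j}=K_{r_ir_j}$ and $\eta(K)_{r_ir_j}=K_{l_il_j}$. All other entries of $\eta(K)$ vanish.

The iteration $G\mapsto(\Lambda-\eta(G))^{-1}$ preserves block diagonal matrices with blocks $\{l_1\}$, $\{r_i,l_{i+1}\}$, $\{r_M\}$. So the physical branch has this shape. Let $a_i=G_{l_il_i}$ and $b_i=G_{r_ir_i}$. Inverting the $2\times2$ blocks, we find that their off-diagonal entries equal $c_i=(1-a_ib_{i+1})^{-1}$, and that $b_i=c_ib_{i+1}$ and $a_{i+1}=c_ia_i$. Hence $c_i-1=a_ib_i=a_{i+1}b_{i+1}$.

Put $z=1+a_1b_1$, so that every $c_i$ equals $z$. The two blocks of size one give $xa_1=z$ and $b_M=z$. Thus
\[
b_i=z^{M+1-i},\qquad a_i=(z-1)z^{i-M-1}.
\]
With $y=a_1$ this is the stated parametrization. It is the Fuss--Catalan curve, in agreement with \cite{DP}.

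\medskip\noindent{\bf The determinant.}
Primes refer to the point $z'$. Since $\eta(K)$ depends only on the entries of $K$ at matches, we may compute $D$ on the coordinates $\mathsf l_{ij}=K_{l_il_j}$ and $\mathsf r_{ij}=a_ia'_jK_{r_ir_j}$, with $(i,j)$ a match. The corresponding coordinates of $G\eta(K)G'$ are
\[
\mathsf r_{ij}+zz'\,\mathsf l_{i-1,j-1}\qquad\text{and}\qquad s\,\mathsf l_{ij}+\mathsf r_{i+1,j+1},\qquad\text{where } s=(z-1)(z'-1).
\]
Terms not indexed by a match are omitted, so different runs decouple. With $L$ the lower shift matrix of size $\ell$, a run of length $\ell$ contributes
\[
\det\begin{pmatrix}1-zz'L&-1\\-s&1-L^T\end{pmatrix}=\det\bigl((1-zz'L)(1-L^T)-s\bigr).
\]
The last matrix is tridiagonal. Its diagonal is $(1-s,z+z',\dots,z+z')$, and opposite off-diagonal entries have product $zz'$. Its determinant therefore satisfies
\[
\Delta_0=1,\qquad\Delta_1=1-s,\qquad\Delta_\ell=(z+z')\Delta_{\ell-1}-zz'\Delta_{\ell-2},
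\]
whose solution is the polynomial $\Delta_\ell$ defined above. This proves \eqref{eq:wordD}.

\medskip\noindent{\bf Proof of (i).}
We have $x(z)-x(z')=-(z-z')\Delta_M/s$ and $y(z)-y(z')=(z-z')\Delta_{M-1}/(zz')^M$. By \eqref{eq:DDv},
\begin{equation}\label{eq:wordDv}
D^\vee=-\frac{(z-1)(z'-1)}{(zz')^M}\,\Delta_{M-1}\prod_{\ell<M}\Delta_\ell^{\nu_\ell}.
\end{equation}
This does not vanish at $z=z'=1+1/M$. Moreover $\dd x/x=(Mz-M-1)\,\dd z/(z(z-1))$ has a simple zero there.

\medskip\noindent{\bf Proof of (ii).}
No $\Delta_\ell$ vanishes identically on the diagonal or on a line parallel to an axis. We claim that $\Delta_M$ is coprime to $\Delta_\ell$ for $\ell<M$. On a common component, both $z^{M+1}/(z-1)$ and $z^{\ell+1}/(z-1)$ would take equal values at $z$ and $z'$. Then $z'=\rho z$ for a root of unity $\rho$. Comparing the poles at $z=1$ gives $\rho=1$, which is impossible.

The entries of $G$ are Laurent polynomials in $z$. By Theorem \ref{thm:rational}, the only candidate poles beyond those listed are thus $z_a=1$ and $\Delta_M(z_a,z_b)=0$ with $a\neq b$. The former are absent because $W_n^{[k]}=O(x_a^{-2})$ on the physical branch. By the claim and \eqref{eq:wordDv}, a generic point of the latter lies in $\Omega_n$, away from the zeros of $\dd x$. Proposition \ref{prop:poles} excludes them.

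\medskip\noindent{\bf Proof of (iii).}
We recall the annular count behind the Gaussian covariance (compare \cite{DMB}). Consider the series $-\log\det(1-C_aH)=\sum_j\frac1j\Tr(C_aH)^j$ for $a=1,2$. A connected planar pairing of two traces has $q\ge1$ pairs joining them, in opposite cyclic orders. The arcs between these pairs carry arbitrary non-crossing pairings, which sum to $G_1$ or $G_2$. The limiting covariance is therefore $\sum_q\frac1q\Tr\mathcal T^q=-\log D$, where $\mathcal T(K)=G_1\eta(K)G_2$. Hence $W_{0,2}=-\partial_{x_1}\partial_{x_2}\log D$. So $B=\dd_1\dd_2\log\bigl((x_1-x_2)/D\bigr)$, which is \eqref{eq:wordB}.
\end{proof}

\begin{remark}
For $S_2$ our coordinate is the negative of that of \cite{DF}. By (ii), the finite poles of the $\omega^{[k]}_n$ with $k>0$ lie at $z_a=0$ and $z_a=3/2$. This is the prediction made there for Ginibre matrices, and it holds for every law \eqref{eq:hyp}. As a check, $\zeta\sim3(z-\frac32)$ and $\gamma=4/81$, so \eqref{eq:airy} gives
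\[
\omega_3^{[1]}\sim-\frac38\prod_{a=1}^3\frac{\dd z_a}{(z_a-\frac32)^2},\qquad
\omega_1^{[1]}\sim-\frac3{64}\,\frac{\dd z}{(z-\frac32)^4}.
\]
Both agree with the expressions for $w_{0,3}$ and $w_{1,1}$ in \cite{DF}.
\end{remark}

\begin{remark}\label{rem:sharp}
The closed equation of \cite{DF} expresses $W_{0,2}$ through derivatives of difference quotients of $W_{0,1}$. Any equation of that form makes $W_{0,2}$ a finite sum of terms $f(z_1)\tilde f(z_2)/(x_1-x_2)^j$, with $f,\tilde f$ rational. Suppose that a letter of a Gaussian word is repeated, so that $\nu_\ell>0$ for some $\ell<M$. By \eqref{eq:wordB}, $W_{0,2}$ has a double pole along each component of $\Delta_\ell=0$. By the proof of (ii), such a component is neither parallel to an axis nor contained in $x_1=x_2$. So no equation of that form exists. The simplest case is $Y=X^2$, where the extra pole lies on $z_1+z_2=z_1z_2$.
\end{remark}

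\section{Conclusion}

The local loop equations behind the topological recursion require neither a product of independent factors nor Gaussian entries. Under \eqref{eq:hyp} they hold for every polynomial, at each isolated degenerate solution of the Dyson equation. The reason is that, in \eqref{eq:key}, the Jacobian of that equation occurs only to the first power under the derivatives.

Some cases are left open. Theorem \ref{thm:loop} says nothing at points where $G$ is infinite, such as the hard edge $z=0$ of a word. Real entries are excluded by the condition $\bE\,\xi_\alpha^2=0$. Finally, the holomorphic terms in \eqref{eq:TR} are computed here by \eqref{eq:W}. For words, Theorem \ref{thm:words} restricts their poles to an explicit list, and it would be interesting to find a residue formula at those poles too.

\end{document}
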